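\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tent}{\mathrm{tent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\x}{\vect{x}}
\newcommand{\w}{\vect{w}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]

\title{Learning Convolutional Neural Networks with Overlaps\\ at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep convolutional neural networks with one unknown filter per layer, in which each stride exceeds half of the filter size. For Leaky ReLU activations we give a proper learning algorithm whose running time is a polynomial of degree independent of the depth. The input may have any smooth, approximately known density. For ReLU activations we show that the same problem needs $2^{d^{\Omega(1)}}$ statistical queries in dimension $d$ and is hard under Learning with Rounding. This holds even if the input coordinates are i.i.d.\ and adjacent patches share at most one position. The shared position is the source of the hardness: without it, ReLU networks of every depth are learnable in polynomial time under every product distribution. Our algorithm rests on a moment identity that remains exact when the lower layers are known only approximately.
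\end{abstract}

\section{Introduction}
Convolutional networks used in practice are deep, and their patches overlap. Learning theory has mostly treated these two features separately. Du and Goel~\cite{DG} considered one hidden layer with overlaps. When the stride exceeds half of the filter size, their algorithm learns both the filter and the output weights, and it treats ReLU and Leaky ReLU alike. Oymak and Soltanolkotabi~\cite{OS} considered many layers without overlaps. Can we learn efficiently when depth and overlaps are both present?

We study the network obtained by stacking the layer of~\cite{DG}. Starting from $\vect h_0=\x\in\R^d$, let
\begin{equation}\label{eqn:cnn}
u_{\ell,j}=\w_\ell^\top\mat P_{\ell,j}\vect h_{\ell-1}+b_\ell,\qquad
\vect h_\ell=\sigma(\vect u_\ell)\quad(\ell=1,\ldots,L),\qquad
f(\x)=\vect a^\top\vect h_L .
\end{equation}
Here $\mat P_{\ell,j}$ extracts the $j$-th patch of size $r_\ell$ at stride $s_\ell$, and $\sigma(t)=\max(t,\alpha t)$ with $\alpha\in[0,1]$. All filters $\w_1,\ldots,\w_L$ and the output weights $\vect a$ are unknown. The biases $b_\ell$ are given with the architecture. The model of~\cite{DG} has $L=1$ and $b_1=0$.

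\paragraph{Our Contributions}
We show that the answer depends on whether $\alpha$ is zero.

\begin{thm}[Main Theorem (Informal)]\label{thm:informal}
Suppose every stride is at least $2$ and exceeds half of the filter size. Let the depth be arbitrary.
\begin{enumerate}
\item For every fixed $\alpha>0$, the network~\eqref{eqn:cnn} is properly learnable in polynomial time, provided the input has a smooth, approximately known density and the non-overlapping parts of the filters are not negligible.
\item For $\alpha=0$, under the same hypotheses, learning needs $2^{d^{\Omega(1)}}$ statistical queries and is hard under Learning with Rounding. This holds for i.i.d., symmetric, isotropic and bounded inputs, with adjacent patches sharing at most one position.
\item If no patches overlap, the network is learnable in polynomial time under every product distribution, for all weights and all $\alpha\in[0,1]$.
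\end{enumerate}
\end{thm}

Theorems~\ref{thm:main}--\ref{thm:tree} are the precise statements. The first two parts are the main results. The third shows that overlap, and not depth alone, causes the hardness.

\paragraph{Technical Insights}
The difficulty in learning layer by layer is the accumulation of error. The signal that identifies a filter may have size $1/\poly(d)$, so an error $\delta$ in the lower layers can become an error $\poly(d)\delta$ in the next one. This leads to a running time of $d^{O(L)}$.

First, we remove this accumulation. We use the estimated lower layers to decide the \emph{signs} of the pre-activations, and we discard inputs on which a sign is in doubt. Second, a large stride gives every hidden unit an input coordinate that reaches the output only through that unit. By weight sharing, the product of the weights along this route is the same for all units of a layer, so we never need to estimate it. These two facts yield a moment vector that is \emph{exactly} the convolution of the next filter with some vector. The Toeplitz bound of~\cite{DG} then recovers the filter.

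Third, for the lower bound, we show that one shared position can play the role of a second channel. It copies a number to two adjacent units, and the next layer combines the copies into a tent map. The neighboring inputs usually corrupt this computation. We arrange that every corrupted value is clipped to a constant, so that it reveals nothing about the unknown filter.

\paragraph{Related Work}
For one hidden layer, Brutzkus and Globerson~\cite{BG} analyzed gradient descent with Gaussian inputs and disjoint patches. Goel, Klivans and Meka~\cite{GKM} allowed overlaps and symmetric inputs, with known output weights. Du and Goel~\cite{DG} made the output weights unknown. We take two ideas from their paper: reading the outer weights from the non-overlapping part of the filter, and the Toeplitz eigenvalue bound. These two papers need no knowledge of the density. We do need it, but we do not need symmetry or isotropy.

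For deep convolutional networks, the closest result is that of Oymak and Soltanolkotabi~\cite{OS}. It assumes Gaussian inputs, disjoint patches, smooth activations and large diffuse filters, and its error bound has a term that does not vanish with the sample size. The use of score functions to estimate average derivatives of a network is due to~\cite{SA,JSA}. Yang et al.~\cite{YSCF} apply this method to the first layer of a non-overlapping convolutional network, and they list overlaps and deeper layers as future directions.

Other guarantees for deep models are of a different kind. The algorithm of Chen, Klivans and Meka~\cite{CKM} is exponential in the size of the network. Daniely, Srebro and Vardi~\cite{DSV} give an approximation scheme for random networks. Layerwise training is known to learn tree-structured Boolean circuits under a local correlation assumption~\cite{MS}, as well as certain hierarchical models~\cite{Dan,RWL}. The proof of our third result is in the spirit of Schapire's algorithm for read-once formulas~\cite{Sch} and of the rounding of monotone branching programs in~\cite{MZ}.

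Earlier lower bounds use fully connected networks~\cite{DV21,CGKM,LZZ}, a specially designed input distribution~\cite{BG,DV20}, or many filters and correlational queries~\cite{KLLJW}. We borrow iterated tent maps from Telgarsky~\cite{Tel} and the parity argument from~\cite{BFJKMR,Kea}. We also borrow the passage from real to Boolean inputs from~\cite{DV21}, and the use of Learning with Rounding from~\cite{CGKM}. The new step is to carry out the computation in a single channel, with shared weights and i.i.d.\ inputs.

\paragraph{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} gives the algorithm and the theorems. Section~\ref{sec:analysis} proves the two results on overlapping networks, and Section~\ref{sec:con} lists open problems. The appendix contains two auxiliary lemmas and the proof for non-overlapping networks.

\section{Preliminaries}\label{sec:pre}
Coordinates are numbered from $0$, and $\norm{\cdot}$ is the Euclidean norm. We write $\clip_I$ for the projection onto an interval $I$. Layer $\ell$ has $d_\ell$ units, where $d_0=d$ and $d_{\ell-1}=(d_\ell-1)s_\ell+r_\ell$. The patch $\mat P_{\ell,j}\vect h$ consists of the coordinates $s_\ell j,\ldots,s_\ell j+r_\ell-1$ of $\vect h$. When the layer is clear, we define for $\gamma\in\R^{d_\ell}$
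\[
\mat T_\gamma=\sum_j\gamma_j\mat P_{\ell,j}^\top\in\R^{d_{\ell-1}\times r_\ell}.
\]

The learner receives independent samples $(\x,y)$ with $\x\sim\mathcal Z$ and $\E[y\mid\x]=f(\x)$. It must output $\hat f$ whose \emph{risk} $\E_{\mathcal Z}(\hat f(\x)-f(\x))^2$ is at most $\epsilon\in(0,1)$. It is \emph{proper} if $\hat f$ has the form~\eqref{eqn:cnn} with the same architecture. For our algorithms we count arithmetic operations and evaluations of the score defined below.

\paragraph{Private chains.}
Call an index $t$ of the filter $\w_\ell$ \emph{private} if $r_\ell-s_\ell\le t<s_\ell$. For such $t$, position $s_\ell j+t$ belongs to patch $j$ and to no other patch. Put
\[
\kappa_\ell=\max\{|w_{\ell,t}|: t\text{ private}\}.
\]
Fix a private index $p_k$ in each layer $k$. The \emph{chain} of unit $i$ in layer $\ell$ is the sequence
\[
i_\ell=i,\qquad i_{k-1}=s_ki_k+p_k\quad(k=\ell,\ldots,1).
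\]
By induction, the coordinate $x_{i_0}$ affects no unit of layer $k\le\ell$ other than $i_k$.

\paragraph{Models of hardness.}
A statistical query of tolerance $\zeta$ is a function $\Phi(\x,y)\in[-1,1]$. It is answered by any number within $\zeta$ of $\E\Phi$.

For $q$ a power of two and $\vect v,\xi\in\{0,\ldots,q-1\}^n$, let $\mathrm{rd}_{\vect v}(\xi)$ be $1$ if $(\vect v^\top\xi\bmod q)\ge q/2$, and $0$ otherwise. The \emph{Learning with Rounding (LWR) assumption with polynomial modulus}~\cite{BPR,CGKM} is used here in the following form. For some such $q\le\poly(n)$ and uniform $\vect v$, no polynomial time algorithm distinguishes samples $(\xi,\mathrm{rd}_{\vect v}(\xi))$ with uniform $\xi$ from samples with independent uniform labels.

\section{Main Result}\label{sec:main}
\subsection{Assumptions}
Throughout, $K\ge1$ and $\kappa>0$ are known bounds.

\begin{asmp}[Smooth Input]\label{asmp:input}
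The distribution $\mathcal Z$ is within total variation distance $\rho$ of a $C^1$ density $p$ whose score $\vect S=\nabla p/p$ can be evaluated. We set $\vect S=0$ where $p=0$. Moreover
\[
\max_i\E_pS_i^2\le K^2,\qquad \E_p\norm{\x}^2\le K^2,\qquad
\E_{\mathcal Z}\norm{\x}^4\le K^4,\qquad \mathrm{Var}(y\mid\x)\le K^2 .
\]
\end{asmp}
The coordinates may be strongly dependent. For example, $p$ can be any distribution of polynomially bounded support convolved with Gaussian noise of inverse polynomial variance, if its score is available. We need only an inverse polynomial $\rho$, so $p$ may itself be learned from unlabeled data. This covers Gaussians with unknown, well-conditioned covariance.

\begin{asmp}[Large Stride]\label{asmp:stride}
$2\le s_\ell\le r_\ell<2s_\ell$ for every $\ell$.
\end{asmp}
The standard example is size $3$ with stride $2$. The assumption implies that every filter has a private index and that $d_\ell\le d_{\ell-1}/2$. Hence there are at most $d$ hidden units, and $L\le\log_2d$. We put no further restriction on the depth.

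\begin{asmp}[Weights]\label{asmp:weights}
$\norm{\w_\ell}=1$ and $|b_\ell|\le K$ for every $\ell$, $\ 1/K\le\norm{\vect a}\le K$, and $\prod_\ell\kappa_\ell\ge\kappa$.
\end{asmp}
Since $\sigma$ is positively homogeneous, the filters can always be normalized. The learner is given the biases of the normalized network. A lower bound on $\kappa_1$ is already implicit in~\cite{DG}, whose first stage sees $\vect a$ only through its product with the private entries.

The assumption holds with $\kappa=1/\poly(d)$ in typical cases. If the private part of each filter has norm at least $c$, we can take $\kappa=c^L/\sqrt d$. If the filters are independent uniform unit vectors, then $\E\kappa_\ell^{-1/2}=O(r_\ell^{1/4})$. Markov's inequality then gives $\prod_\ell\kappa_\ell\ge d^{-O(1)}$ with probability $1-1/d$.

\subsection{Algorithm}
Let $\alpha>0$ and set
\begin{equation}\label{eqn:params}
\lambda=\frac{(\alpha/2)^L\kappa}{K\sqrt d},\qquad
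\tau=\frac{\lambda}{24dK},\qquad
\delta=\min\left\{\frac{\tau}{5Kd^4},\frac{\sqrt\epsilon}{3K^2d^4}\right\},\qquad
\eta=\frac{\lambda\delta}{8d}.
\end{equation}
Every filter will be estimated to the same accuracy $\delta$. Each empirical average in Algorithm~\ref{algo:main} uses fresh samples.

\begin{algorithm}[t]
\caption{Learning a Deep Convolutional Network}\label{algo:main}
\begin{algorithmic}[1]
\State Start with a list that contains the empty tuple.
\For{$\ell=1,\ldots,L$}
\For{each tuple $(\hat\w_1,\ldots,\hat\w_{\ell-1})$ in the list}
\State \textbf{Stage 1}: Compute the moment vector $\hat{\vect m}$ by~\eqref{eqn:estimator}.
\State \textbf{Stage 2}: Compute a unit vector $\hat\w$ from $\hat{\vect m}$ by~\eqref{eqn:deconv}.
\State Replace the tuple by its two extensions $\hat\w_\ell=\hat\w$ and $\hat\w_\ell=-\hat\w$.
\EndFor
\EndFor
\State \textbf{Stage 3}: Fit output weights for each tuple and return the best network.
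\end{algorithmic}
\end{algorithm}

\paragraph{Stage 1: Moments on Inputs with Certain Signs}
Let $\hat u_{k,j}$, $k<\ell$, be the pre-activations computed with the estimated filters. Define the cutoff
\[
\psi(\x)=\clip_{[0,1]}\left(2-\frac{\norm{\x}}{2K}\right)\cdot
\clip_{[0,1]}\left(\frac{\min_{k<\ell,\,j}|\hat u_{k,j}(\x)|}{\tau}-1\right),
\]
where the second factor is $1$ if $\ell=1$. For $k<\ell$ let $p_k$ be a private index that maximizes $|\hat w_{k,p_k}|$. For each unit $i$ of layer $\ell-1$, with chain $i_{\ell-1},\ldots,i_0$, put
\[
\varphi_i(\x)=\psi(\x)\Big/\prod_{k=1}^{\ell-1}\sigma'(\hat u_{k,i_k}(\x)),
\]
with $\varphi_i=0$ where $\psi=0$. For a clipping level $M$ chosen in Lemma~\ref{lem:sample}, let
\begin{equation}\label{eqn:estimator}
\hat m_i=\text{empirical mean of }\ -y\left(\partial_{i_0}\varphi_i(\x)+\varphi_i(\x)\,\clip_{[-M,M]}(S_{i_0}(\x))\right).
\end{equation}
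The derivative is computed by backpropagation through the estimated layers, with any fixed rule at ties.

\paragraph{Stage 2: Deconvolution}
Among the slices $(\hat m_{s_\ell j+t})_j\in\R^{d_\ell}$ with $t$ private, let $\hat\beta$ be one of largest norm. Set
\begin{equation}\label{eqn:deconv}
\vect z\in\arg\min_{\vect z'}\|\mat T_{\hat\beta}\vect z'-\hat{\vect m}\|,\qquad \hat\w=\vect z/\norm{\vect z}.
\end{equation}
If $\vect z=0$, take any unit vector.

\paragraph{Stage 3: Output Weights and Validation}
The final list has $2^L\le d$ tuples. For each of them, minimize the empirical squared loss over output weights of norm at most $K$, to accuracy $\epsilon/4$. Use one common sample for all tuples, and return the network with the smallest loss.

\subsection{Main Theorems}
\begin{thm}[Leaky ReLU]\label{thm:main}
There is a universal polynomial $P$ with the following property. Let $\alpha>0$ and $N=P(d,K,1/\lambda,1/\epsilon)$, and suppose Assumptions~\ref{asmp:input}--\ref{asmp:weights} hold with $\rho\le1/N$. Then Algorithm~\ref{algo:main} uses at most $N$ samples and operations. With probability at least $9/10$ it returns a network of the form~\eqref{eqn:cnn} with risk at most $\epsilon$, and its list contains a tuple with $\max_\ell\norm{\hat\w_\ell-\w_\ell}\le\delta$.
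\end{thm}
Since $1/\lambda\le Kd^{3/2+\log_2(1/\alpha)}/\kappa$, the degree of the running time does not depend on $L$. The theorem also holds for two-dimensional convolutions, such as $3\times3$ filters with stride $2$ (Appendix~\ref{sec:useful}).

For the lower bound, fix a symmetric $C^1$ density $\mu$ on $\R$ with variance $1$, finite Fisher information, and support in $\{1/2\le|t|\le2\}$. Two translated and scaled copies of the bump $(1-t^2)^2\mathbf 1_{|t|\le1}$ will do. The product $\mu^d$ satisfies both Assumption~\ref{asmp:input} and the input assumptions of~\cite{DG}.

\begin{thm}[ReLU]\label{thm:hard}
Let $\alpha=0$ and $\mathcal Z=\mu^d$. Consider the networks that satisfy Assumptions~\ref{asmp:input}--\ref{asmp:weights} with $K=\poly(d)$, $\kappa=1/d$ and $\rho=0$, have $r_\ell\le s_\ell+1$ for all $\ell$, and have noiseless labels in $\{0,1\}$. Suppose a learner, possibly improper, achieves risk $1/d$ on all of them with probability $2/3$.
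\begin{enumerate}
\item If it makes $Q$ statistical queries of tolerance $\zeta$, then $Q/\zeta^2\ge2^{\Omega(d^{1/5})}$ for infinitely many $d$.
\item If it runs in polynomial time, then the LWR assumption with polynomial modulus is false.
\end{enumerate}
Both statements hold even if the learner is given every parameter except one filter.
\end{thm}

\begin{thm}[No Overlaps]\label{thm:tree}
Suppose $r_\ell=s_\ell$ for all $\ell$, the coordinates of $\x$ are independent, and $\E y^4\le K^4$. There is an improper learner that achieves risk $\epsilon$ with probability $9/10$ in time $\poly(d,K,1/\epsilon)$. The weights, the biases and the input distribution are otherwise arbitrary and unknown, and $\sigma$ may be any unknown monotone function.
\end{thm}

\section{Proofs and Technical Insights}\label{sec:analysis}
\subsection{Analysis of Stage 1}
Call a tuple \emph{good} if $\norm{\hat\w_k-\w_k}\le\delta$ for each of its filters. In this subsection we fix a good tuple $(\hat\w_1,\ldots,\hat\w_{\ell-1})$.

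\begin{lem}[The Cutoff]\label{lem:cutoff}
If $\psi(\x)>0$, then $\hat u_{k,j}(\x)$ and $u_{k,j}(\x)$ have the same nonzero sign for all $k<\ell$ and all $j$. Moreover $\E_p\psi\ge1/2$, and for Lebesgue almost every $\x$ no pre-activation of the true network is zero.
\end{lem}
\begin{proof}
For $\norm{\x}\le4K$, Lemma~\ref{lem:perturb} gives $|\hat u_{k,j}-u_{k,j}|\le5Kd^4\delta\le\tau$. If $\psi(\x)>0$, then $\norm{\x}<4K$ and $|\hat u_{k,j}|>\tau$. This proves the first claim.

Let $u$ be any true pre-activation. Follow its chain for the private indices that attain $\kappa_1,\kappa_2,\ldots$, and let $x_i$ be the coordinate at the bottom. With the other coordinates fixed, $u$ is a monotone function of $x_i$ whose slopes have absolute value at least $\alpha^L\kappa\ge\lambda$. In particular $u\ne0$ almost everywhere.

On each line in direction $i$, the set $\{|u|<3\tau\}$ has length at most $6\tau/\lambda$. On almost every such line $p$ is integrable, so $\sup p\le\int|\partial_ip|\,dx_i$ there. Integrating over the lines gives
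\[
\mathbb P_p(|u|<3\tau)\le\frac{6\tau}{\lambda}\,\E_p|S_i|\le\frac1{4d}.
\]
Also $\mathbb P_p(\norm{\x}>2K)\le1/4$. So with probability at least $1/2$ we have $\norm{\x}\le2K$ and $|u|\ge3\tau$ for all hidden units. On this event every $|\hat u_{k,j}|$ is at least $2\tau$, and $\psi=1$.
\end{proof}

We next check that $\varphi_i$ is Lipschitz. By Lemma~\ref{lem:perturb}, $\psi$ is $(1+\sqrt d/\tau)$-Lipschitz. The denominator of $\varphi_i$ is at least $\alpha^L\ge\lambda$. If it differs at two points, then some $\hat u_{k,j}$ vanishes on the segment between them, and so does $\psi$. Hence
\begin{equation}\label{eqn:lip}
0\le\varphi_i\le1/\lambda,\qquad \mathrm{Lip}(\varphi_i)\le(1+\sqrt d/\tau)/\lambda .
\end{equation}
Define the population moments
\[
m_i=-\E_p\left[f\cdot(\partial_{i_0}\varphi_i+\varphi_iS_{i_0})\right].
\]
The following lemma is the heart of the analysis. The errors of the lower layers change the vector $\gamma$, but they add no error term to the identity.

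\begin{lem}[Exact Moment Identity]\label{lem:exact}
There is $\gamma\in\R^{d_\ell}$ such that $\vect m=\mat T_\gamma\w_\ell$ and $\kappa_\ell\norm{\gamma}\ge\lambda$.
\end{lem}
\begin{proof}
The function $\varphi_if$ is Lipschitz and compactly supported. Integration by parts gives $m_i=\E_p[\varphi_i\,\partial_{i_0}f]$.

Let $\vect g(\x)$ be the gradient of the output with respect to $\vect u_\ell$. By Lemma~\ref{lem:cutoff} the chain rule applies almost everywhere, and the gradient with respect to $\vect h_{\ell-1}$ is $\mat T_{\vect g(\x)}\w_\ell$. In the layers below $\ell$, the coordinate $x_{i_0}$ affects only the chain of $i$. Therefore
\[
\partial_{i_0}f(\x)=c\cdot\prod_{k<\ell}\sigma'(u_{k,i_k}(\x))\cdot\left(\mat T_{\vect g(\x)}\w_\ell\right)_i,
\qquad c=\prod_{k<\ell}w_{k,p_k}.
\]
The constant $c$ does not depend on $i$. Wherever $\psi>0$, the product of slopes equals the denominator of $\varphi_i$, by Lemma~\ref{lem:cutoff}. Thus $\vect m=\mat T_\gamma\w_\ell$ with $\gamma=c\,\E_p[\psi\vect g]$.

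It remains to bound $\gamma$ from below. Since $\delta\le\kappa/4\le\kappa_k/4$, we have $|w_{k,p_k}|\ge\kappa_k-2\delta\ge\kappa_k/2$. Choose a unit $j_L$ of the last layer with $|a_{j_L}|\ge1/(K\sqrt d)$. Follow its chain $j_L,\ldots,j_\ell$ for private indices $p^*_k$ that attain $\kappa_k$. The unit $j_\ell$ has only one path to the output, so
\[
g_{j_\ell}(\x)=a_{j_L}\prod_{k>\ell}w_{k,p^*_k}\prod_{k\ge\ell}\sigma'(u_{k,j_k}(\x)).
\]
Its sign does not depend on $\x$, and its absolute value is at least $\alpha^L\prod_{k>\ell}\kappa_k/(K\sqrt d)$. Since $\E_p\psi\ge1/2$, we obtain $\kappa_\ell|\gamma_{j_\ell}|\ge2^{-\ell}\alpha^L\kappa/(K\sqrt d)\ge\lambda$.
\end{proof}

\begin{lem}[Sampling Error]\label{lem:sample}
For suitable polynomials $M$ and $N_1$ in $(d,K,1/\lambda,1/\epsilon)$, if $\rho\le1/N_1$, then $N_1$ samples give $\norm{\hat{\vect m}-\vect m}\le\eta$ with probability at least $1-1/(20d)$.
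\end{lem}
\begin{proof}
By~\eqref{eqn:lip} and Lemma~\ref{lem:perturb}, there is a polynomial $B$ that bounds $(|f|+K)(|\varphi_i|+|\partial_{i_0}\varphi_i|)$ everywhere. Take $M\ge1$. Clipping the score changes $m_i$ by at most $B\,\E_pS_{i_0}^2/M\le BK^2/M$. Replacing $p$ by $\mathcal Z$ then changes it by at most $2BM\rho$. Replacing $f$ by $y$ does not change the mean.

Choose $M$ and then the bound on $\rho$ so that the total bias is at most $\eta/(2\sqrt d)$. Each term of the average~\eqref{eqn:estimator} has second moment at most $B^2M^2$. Chebyshev's inequality and a union bound over $i$ finish the proof.
\end{proof}

\subsection{Analysis of Stage 2}
By Lemma~\ref{lem:exact}, $\vect m$ is the coefficient vector of a \emph{linear} one-hidden-layer network with filter $\w_\ell$ and output weights $\gamma$. As in~\cite{DG}, we read the output weights from the private entries and then solve for the filter.

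\begin{lem}[Learning One Filter]\label{lem:deconv}
Suppose $\vect m=\mat T_\gamma\w_\ell$, $\kappa_\ell\norm{\gamma}\ge\lambda$ and $\norm{\hat{\vect m}-\vect m}\le\eta$. Then one of $\pm\hat\w$ is within $\delta$ of $\w_\ell$.
\end{lem}
\begin{proof}
For private $t$, the slice $(m_{s_\ell j+t})_j$ equals $w_{\ell,t}\gamma$. Hence $\|\hat\beta\|\ge\lambda-\eta\ge3\lambda/4$. Let $t$ be the index chosen by the algorithm and let $\beta=w_{\ell,t}\gamma$. Then $\|\hat\beta-\beta\|\le\eta$, so $w_{\ell,t}\ne0$.

The vector $\vect z^*=\w_\ell/w_{\ell,t}$ satisfies $\norm{\vect z^*}\ge1$ and $\vect m=\mat T_\beta\vect z^*$. By the upper bound in Lemma~\ref{lem:toeplitz},
\[
\|\mat T_{\hat\beta}\vect z^*-\hat{\vect m}\|\le2\eta\norm{\vect z^*}+\eta\le3\eta\norm{\vect z^*}.
\]
By the lower bound, $\mat T_{\hat\beta}$ is injective with least singular value at least $3\lambda/(4d)$. Since $\vect z-\vect z^*=\mat T_{\hat\beta}^{+}(\hat{\vect m}-\mat T_{\hat\beta}\vect z^*)$, we get
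\[
\norm{\vect z-\vect z^*}\le\frac{4d\eta}{\lambda}\norm{\vect z^*}=\frac\delta2\norm{\vect z^*}.
\]
The normalized vectors therefore differ by at most $\delta$, and $\vect z^*/\norm{\vect z^*}=\pm\w_\ell$.
\end{proof}

\subsection{Analysis of Stage 3}
\begin{lem}[Validation]\label{lem:valid}
If the final list contains a good tuple, then with polynomially many samples Stage 3 returns a network of risk at most $\epsilon$ with probability at least $19/20$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:perturb}, the good tuple with the true output weights has risk at most
\[
K^2d^4\delta^2\,\E_{\mathcal Z}(\norm{\x}+Kd^2)^2\le4K^4d^8\delta^2\le\epsilon/2 .
\]
For any tuple with last layer $\hat{\vect h}$, the risk of output weights $\vect a'$ equals
\[
\vect a'^\top\E[\hat{\vect h}\hat{\vect h}^\top]\vect a'-2\vect a'^\top\E[y\hat{\vect h}]+\E f^2 .
\]
The empirical loss has the same form, with empirical moments and another constant term. Neither constant depends on the tuple. By Lemma~\ref{lem:perturb} and Assumption~\ref{asmp:input}, the entries of $\hat{\vect h}\hat{\vect h}^\top$ and $y\hat{\vect h}$ have variance $\poly(d,K)$. By Chebyshev's inequality, with probability $19/20$ the non-constant part is estimated within $\epsilon/8$ for all tuples and all $\norm{\vect a'}\le K$. Each minimization is convex and is solved within $\epsilon/4$. The returned risk is at most $\epsilon/2+2\cdot\epsilon/8+\epsilon/4=\epsilon$.
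\end{proof}

\subsection{Putting Things Together: Proof of Theorem~\ref{thm:main}}
The empty tuple is good. Suppose the list contains a good tuple of length $\ell-1$. By Lemmas~\ref{lem:exact}--\ref{lem:deconv}, one of its two extensions is good with probability at least $1-1/(20d)$. So the final list contains a good tuple with probability at least $19/20$, and Lemma~\ref{lem:valid} applies. Stages 1 and 2 run $2^L-1<d$ times, always with the parameters~\eqref{eqn:params}. The total cost is therefore a universal polynomial in $(d,K,1/\lambda,1/\epsilon)$. \qed

\subsection{The ReLU Case: Proof of Theorem~\ref{thm:hard}}
Now let $\alpha=0$. We first build the network with unnormalized filters. Call a value \emph{blank} if it is $0$, and \emph{live} if it lies in $[2,3]$. The live value $2+z$ stores the number $z$. For $z\in[0,1]$ let
\[
\tent(z)=2z-4\sigma(z-1/2)=2\,\mathrm{dist}(z,\mathbb Z).
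\]
By induction, the $J$-th iterate is $\tent^J(z)=2\,\mathrm{dist}(2^{J-1}z,\mathbb Z)$.

\paragraph{Folding in one channel.}
A \emph{folding block} consists of three layers of stride $2$, with the following filters and biases:
\[
(1,5,4),\ b=-\tfrac52;\qquad (-\tfrac12,4),\ b=\tfrac{15}4;\qquad (-1,0),\ b=3 .
\]
Only the first layer has overlaps. The block maps $8n'+1$ inputs to $n'$ outputs, and output $i$ depends only on the inputs $8i,\ldots,8i+4$. So it maps i.i.d.\ inputs to i.i.d.\ outputs.

\begin{lem}[Folding Block]\label{lem:fold}
Suppose each of the five inputs $h_0,\ldots,h_4$ of an output is blank or live. If $h_2=2+z$ is the only live one, the output is $2+\tent(z)$. In every other case, the output is $3$ if $h_3,h_4$ are blank and one of $h_1,h_2$ is live, and it is $0$ otherwise.
\end{lem}
\begin{proof}
The first layer computes
\[
A_0=\sigma(h_0+5h_1+4h_2-\tfrac52),\qquad A_1=\sigma(h_2+5h_3+4h_4-\tfrac52).
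\]
The output is $\sigma(3-\sigma(3-U))=\clip_{[0,3]}(U)$, where $U=A_0/2-4A_1-3/4$. If $h_3$ or $h_4$ is live, then $A_1\ge11/2$ and $A_0\le55/2$, so $U<0$. Now let $h_3=h_4=0$. There are three cases.
\begin{itemize}
\item If $h_1=h_2=0$, then $A_0\le1/2$, so $U<0$.
\item If $h_2=0$ and $h_1$ is live, then $A_1=0$ and $A_0\ge15/2$, so $U\ge3$.
\item If $h_2=2+z$, then $U=2+\tent(z)+(h_0+5h_1)/2$. This is at least $3$ unless $h_0=h_1=0$. \qedhere
\end{itemize}
\end{proof}

\begin{lem}[Embedding]\label{lem:embed}
Fix $n,J\ge1$ and a power of two $q\ge2$. There is an architecture with
\[
32\cdot8^J\le d\le16(n\log_2q+1)9^J
\]
that has the following properties. The signs of two disjoint sets of coordinates of $\x$ encode a vector $\xi\in\{0,\ldots,q-1\}^n$ and a string $\vect c$ of control bits. For every $\vect v\in\{0,\ldots,q-1\}^n$ with $\sum_iv_i<2^{J-1}$, there is a network that computes
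\begin{equation}\label{eqn:embed}
f_{\vect v}(\x)=I(\vect c)\,\mathrm{rd}_{\vect v}(\xi)+(1-I(\vect c))\,H(\vect c)
\end{equation}
on the support of $\mu^d$. The Boolean functions $I,H$ are efficiently computable and do not depend on $\vect v$, and $\nu:=\mathbb P(I=1)\ge8/d$. The network has $r_\ell\le s_\ell+1$ and satisfies Assumptions~\ref{asmp:stride} and~\ref{asmp:weights} with $K=qd^3$ and $\kappa=1/d$. Only one of its filters, and no other parameter, depends on $\vect v$.
\end{lem}
\begin{proof}
The network has four parts.

\emph{Signs.} Two layers with filters $(-2,0)$ and $(-1,0)$, stride $2$ and bias $1$ compute $\sigma(1-\sigma(1-2x))=\mathbf 1_{x>0}$ for every fourth coordinate $x$. Their outputs are i.i.d.\ uniform bits.

\emph{The unknown filter.} The next layer has size and stride $n\log_2q+1$. Each patch consists of one control bit $c$ and the binary digits of a vector $\xi$. The layer computes
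\[
\sigma\big(2+z(\xi)-Cc\big),\qquad z(\xi)=\frac{\vect v^\top\xi+1/2+3q/4}{2^{J-1}q}\in[0,1].
\]
The weights on the digits are nonnegative and sum to at most $1$. So we can choose $C\in[3,4]$ to make the norm of the filter exactly $4$. The bias does not depend on $\vect v$. The output is $2+z(\xi)$ if $c=0$, and it is blank if $c=1$.

\emph{Folding.} Apply $J$ folding blocks. Call the live outputs of the previous part \emph{intact}. Call an output of a block intact if its input $h_2$ is intact and its other four inputs are blank. Lemma~\ref{lem:fold} and $\tent(0)=\tent(1)=0$ give the following by induction on the number $k$ of blocks.
\begin{itemize}
\item The control bits determine which outputs are blank, live and intact.
\item An intact output equals $2+\tent^k(z(\xi))$, where $\xi$ comes from a patch determined by the position of the output.
\item Every other output lies in $\{0,2,3\}$, and its value is determined by the control bits.
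\end{itemize}
Let $\theta_k$ be the probability that a value is live after $k$ blocks. Then $\theta_0=1/2$ and $\theta_{k+1}=(1-\theta_k)^2(1-(1-\theta_k)^2)\le1/4$. So an output of the last block is intact with probability
\[
\nu=\frac12\prod_{k<J}(1-\theta_k)^4\ge\frac1{32}\left(\frac34\right)^{4(J-1)}\ge\frac{4^{-J}}8 .
\]

\emph{Readout.} Let $h$ be the first output of the last block, and let $I$ indicate that it is intact. Two layers with filters $(-q,0)$ and $(-1,0)$ and stride $2$ compute
\[
f_{\vect v}=\sigma\big(1-\sigma(1-q(h-5/2))\big)=\clip_{[0,1]}\big(q(h-5/2)\big).
\]
If $I=0$, this is a bit $H(\vect c)$. If $I=1$, then
\[
h-2=2\,\mathrm{dist}\left(\frac{\vect v^\top\xi+1/2}{q}-\frac14,\ \mathbb Z\right).
\]
The right side is at least $1/2+1/q$ if $\mathrm{rd}_{\vect v}(\xi)=1$, and at most $1/2-1/q$ otherwise. This proves~\eqref{eqn:embed}.

The readout has four inputs, so the first block has between $4\cdot8^J$ and $4\cdot9^J$ inputs. This gives the bounds on $d$, and hence $\nu\ge8/d$.

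Finally we normalize the filters. Their norms do not depend on $\vect v$ and lie in $[1,7]$, except for one that equals $q$. Normalizing divides $b_\ell$ by the product of the first $\ell$ norms, which leaves $|b_\ell|\le4$. The output weight becomes a number between $1$ and $q7^L\le qd^3$. Every filter has a private entry whose absolute value is at least half of its norm. So $\prod_\ell\kappa_\ell\ge2^{-L}\ge1/d$.
\end{proof}

\paragraph{Statistical queries.}
Take $q=2$ and $n=2^{J-1}-1$. Then $d\le8\cdot18^J$, so $n=\Omega(d^{1/5})$, and all $2^n$ vectors $\vect v$ are allowed. The parities $\chi_{\vect v}=1-2\,\mathrm{rd}_{\vect v}(\xi)$ are orthonormal, and they remain so conditionally on $I=1$.

By~\eqref{eqn:embed}, any query satisfies $\Phi(\x,f_{\vect v}(\x))=\Phi_0(\x)+R(\x)\chi_{\vect v}$. Here $R=I\cdot(\Phi(\x,0)-\Phi(\x,1))/2$ is bounded by $1$, and $\Phi_0$ does not depend on $\vect v$. By Bessel's inequality, $\E\Phi_0$ is a valid answer for all but $\zeta^{-2}$ vectors $\vect v$. Let the oracle give this answer whenever it is valid, and fix the random bits of the learner. Then the learner outputs the same $\hat f$ for all but $Q/\zeta^2$ vectors.

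Put $G=1-2\hat f$, and take norms and inner products in $L^2$ conditionally on $I=1$. If $\hat f$ has risk at most $1/d\le\nu/8$ for $f_{\vect v}$, then $\norm{G-\chi_{\vect v}}^2\le1/2$. Hence $G\neq0$ and
\[
\langle G,\chi_{\vect v}\rangle\ge\tfrac12\norm{G}^2+\tfrac14\ge\norm{G}/\sqrt2 .
\]
By Bessel's inequality this holds for at most two vectors $\vect v$. Averaging over the random bits gives $Q/\zeta^2+2\ge\frac23\cdot2^n$.

\paragraph{Learning with Rounding.}
Take the least $J$ with $2^{J-1}\ge nq$. Then every $\vect v$ is allowed, and $q\le d\le\poly(n)$. Given a challenge sample $(\xi,e)$, draw $\x\sim\mu^d$ conditionally on encoding $\xi$, and label it $y=Ie+(1-I)H$. Run the learner on such samples for its allotted time, and clip its hypothesis to $[0,1]$.

If $e=\mathrm{rd}_{\vect v}(\xi)$, the samples come from $f_{\vect v}$. With probability $2/3$ the expected squared error on a fresh sample is then at most $\nu/8$. If $e$ is an independent uniform bit, every hypothesis has expected squared error at least $\nu/4$. The number $\nu$ is computable, and $O(d^2)$ fresh samples separate the two cases with constant advantage. \qed

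\section{Conclusion and Future Work}\label{sec:con}
We showed that large-stride convolutional networks with Leaky ReLU activations are learnable in polynomial time at every depth. Under the same hypotheses ReLU networks are hard to learn. For independent input coordinates, one shared position between patches separates the hard ReLU networks from the easy ones.

Several questions remain. Our hard networks use nonzero biases and an inverse polynomial target risk, so deep bias-free ReLU networks with Gaussian inputs are not settled. Algorithm~\ref{algo:main} takes the biases as given and uses one filter per layer. It would be interesting to find an exact identity like Lemma~\ref{lem:exact} for several filters, or for strides that leave no private entry.

\appendix
\section{Useful Lemmas}\label{sec:useful}
\begin{lem}[Perturbation]\label{lem:perturb}
Under Assumption~\ref{asmp:stride}, for any unit filters and biases bounded by $K$, the map $\x\mapsto\vect u_\ell$ is $\sqrt d$-Lipschitz and $\norm{\vect h_\ell}\le\sqrt d\,(\norm{\x}+Kd^2)$. If $\hat\w_k$ are unit vectors with $\norm{\hat\w_k-\w_k}\le\delta$ for $k\le\ell$, then
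\[
\|\hat{\vect h}_\ell-\vect h_\ell\|\le\norm{\hat{\vect u}_\ell-\vect u_\ell}\le d^2\delta\,(\norm{\x}+Kd^2).
\]
\end{lem}
\begin{proof}
Each position lies in at most two patches. So convolution with $\w$ has operator norm at most $A\norm{\w}$, where $A=\sqrt2$ and $A^L\le\sqrt d$. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, we get the Lipschitz bound and $\norm{\vect h_\ell}\le A^\ell(\norm{\x}+\ell K\sqrt d)\le A^\ell(\norm{\x}+Kd^2)$. Next,
\[
\norm{\hat{\vect u}_\ell-\vect u_\ell}\le A\|\hat{\vect h}_{\ell-1}-\vect h_{\ell-1}\|+A\delta\norm{\vect h_{\ell-1}}.
\]
By induction this is at most $\ell A^\ell\delta(\norm{\x}+Kd^2)$, and $\ell A^\ell\le d^2$.
\end{proof}

The next lemma is the Toeplitz bound of Du and Goel~\cite{DG}. We include a proof.

\begin{lem}\label{lem:toeplitz}
Under Assumption~\ref{asmp:stride}, $\norm{\beta}\norm{\vect z}/d\le\norm{\mat T_\beta\vect z}\le2\norm{\beta}\norm{\vect z}$ for all $\beta\in\R^{d_\ell}$ and $\vect z\in\R^{r_\ell}$.
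\end{lem}
\begin{proof}
Let $k=d_\ell$. For $\beta\in\mathbb C^k$ and $z,z'\in\mathbb C$, the ordinary convolution satisfies
\[
\norm{\beta*(z,z')}^2=\norm{\beta}^2(|z|^2+|z'|^2)+2\,\mathrm{Re}\Big(z\overline{z'}\sum_j\beta_{j+1}\overline{\beta_j}\Big).
\]
The path on $k$ vertices has largest eigenvalue $2\cos\frac\pi{k+1}$, so $\sum_j|\beta_{j+1}\beta_j|\le\cos\frac{\pi}{k+1}\norm{\beta}^2$. Since $1-\cos\frac\pi{k+1}\ge2/(k+1)^2$, we obtain
\begin{equation}\label{eqn:toeplitz}
\frac{2}{(k+1)^2}\norm{\beta}^2(|z|^2+|z'|^2)\le\norm{\beta*(z,z')}^2\le2\norm{\beta}^2(|z|^2+|z'|^2).
\end{equation}
For $0\le t<s_\ell$, the entries of $\mat T_\beta\vect z$ at positions congruent to $t$ modulo $s_\ell$ form $\beta*(z_t,z_{t+s_\ell})$, with missing entries read as zero. Sum over $t$ and use $k+1\le d$.
\end{proof}

\paragraph{Two-dimensional convolutions.}
Consider square images with $d$ pixels and $r_\ell\times r_\ell$ filters of stride $s_\ell$ in both directions. A private index is now a pair of private indices. Lemma~\ref{lem:perturb} holds with $A=2$, because $d\ge4^L$.

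For Lemma~\ref{lem:toeplitz}, each residue class gives the convolution of a $k\times k$ array $\beta$ with a $2\times2$ array. Take the Fourier transform along the rows and apply~\eqref{eqn:toeplitz} along the columns at each frequency. By Parseval's identity, this compares the squared norm of the convolution with $\sum_{i,j}\|\beta^{(i)}*\vect z^{(j)}\|^2$, where $\beta^{(i)}$ and $\vect z^{(j)}$ are the rows of the two arrays. Apply~\eqref{eqn:toeplitz} again to each term. The singular values of $\mat T_\beta$ then lie between $2\norm{\beta}/(k+1)^2\ge\norm{\beta}/d$ and $2\norm{\beta}$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

\section{Omitted Proofs}
\subsection{Proof of Theorem~\ref{thm:tree}}
Rescale the labels so that $\E y^4\le1$, replacing $\epsilon$ by $\epsilon/K^2$. In this proof $\norm{\cdot}_1$ is the $L^1$ norm under $\mathcal Z$, and $\eta$ is a new parameter with $1/\eta$ an integer.

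\paragraph{A binary tree.}
Without overlaps the network is a tree. Split the weighted sum at each unit, including the output, into a balanced binary tree of partial sums. The result has $d$ leaves and depth at most $\lceil\log_2d_L\rceil+\sum_\ell\lceil\log_2r_\ell\rceil\le2\log_2d$. Identify each node with the set $B$ of coordinates below it, and put $F_B=\E[y\mid\x_B]$.

Write $\x=(\xi,\omega)$ with $\xi=\x_B$. The output depends on $\xi$ only through one partial sum. It is monotone in this sum, in a direction that does not depend on $\omega$. So $f(\xi,\omega)-f(\xi',\omega)$ does not change sign with $\omega$, and independence gives
\begin{equation}\label{eqn:order}
\E_\omega|f(\xi,\omega)-f(\xi',\omega)|=|F_B(\xi)-F_B(\xi')|.
\end{equation}
We build finite-valued estimates $\phi_B(\x_B)$ of $F_B$ from the leaves upward. Let $e_B=\norm{F_B-\phi_B}_1$.

\paragraph{Histograms.}
Given a partition into $C$ cells, draw $N=2C/\eta^2$ fresh samples. Average the labels in each cell, using $0$ for an empty cell. Clip the averages to $[-1/\eta,1/\eta]$ and round them to multiples of $\eta$. The result takes at most $2/\eta^2+1$ values.

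Suppose a cell has mass $\theta$ and the label has conditional second moment $v$ there. The number $N'$ of samples in the cell satisfies $\E[1/\max(N',1)]\le2/(N\theta)$. So its average has expected absolute error at most $\sqrt{2v/(N\theta)}$. By Cauchy--Schwarz, the expected $L^1$ error over all cells is at most $\sqrt{2C/N}=\eta$. Clipping and rounding each add at most $\eta$. Thus the histogram is within $3\eta$ of $\E[y\mid\text{cell}]$ in expected $L^1$ norm.

\paragraph{Leaves.}
For $B=\{i\}$ draw $N_0=64/\eta^2$ values of $x_i$. The cells are these points and the open intervals into which they cut $\R$. Let $\phi_B$ be the histogram on these cells.

The function $F_B$ is monotone, so each set $\{F_B>t\}$ splits at most one cell. A fresh point falls in that cell only if it is strictly closer to the boundary than every drawn value on its side. By symmetry this has probability at most $2/N_0$. Let $\xi,\xi'$ be conditionally independent copies of $x_i$ given the cell. The level $t$ separates $F_B(\xi)$ from $F_B(\xi')$ with probability at most $\min(2/N_0,2/t^2)$, where the second bound uses $\E F_B^2\le1$. Integrating over $t$ gives $\E|F_B(\xi)-F_B(\xi')|\le8/\sqrt{N_0}=\eta$. By Jensen's inequality and the histogram bound, $\E e_B\le4\eta$.

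\paragraph{Internal nodes.}
If $B$ has children $B_1,B_2$, let $\phi_B$ be the histogram on the values of $(\phi_{B_1},\phi_{B_2})$. There are $O(\eta^{-4})$ cells. Let $\Pi_k$ be the conditional expectation given $\phi_{B_k}$ and all coordinates outside $B_k$. Let $\xi,\xi'$ be conditionally independent copies of $\x_{B_k}$ given $\phi_{B_k}$. Jensen's inequality and~\eqref{eqn:order} give
\[
\norm{f-\Pi_kf}_1\le\E|F_{B_k}(\xi)-F_{B_k}(\xi')|\le2e_{B_k}.
\]
Since $\Pi_1$ is a contraction, $\norm{f-\Pi_1\Pi_2f}_1\le2e_{B_1}+2e_{B_2}$. Now average over the coordinates outside $B$. By independence, $f$ becomes $F_B$ and $\Pi_1\Pi_2f$ becomes $\E[y\mid\phi_{B_1},\phi_{B_2}]$. Hence
\[
\E e_B\le2\,\E e_{B_1}+2\,\E e_{B_2}+3\eta .
\]

\paragraph{The root.}
The tree has fewer than $2d$ nodes and depth at most $2\log_2d$. So the estimate $\phi$ at the root satisfies $\E\norm{f-\phi}_1\le8d^3\eta$. Output $\hat f=\clip_{[-R,R]}(\phi)$ with $R=\sqrt{40/\epsilon}$. Pointwise,
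\[
(f-\hat f)^2\le2f^4/R^2+4R\,|f-\phi|.
\]
The expected risk is therefore at most $\epsilon/20+32Rd^3\eta$, which is at most $\epsilon/10$ for some $\eta=1/\poly(d,1/\epsilon)$. Markov's inequality completes the proof. \qed

\end{document}
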